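# Asymptotic fingerprinting capacity for non-binary alphabets when colluders can erase

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Boesten and Škorić found that the $q$-ary fingerprinting capacity against $c$ colluders is asymptotically $(q-1)/(2c^2\ln q)$ when the colluders must output a symbol they received. We show how much of this gain remains if they may also erase a detectable position, or write any symbol there. Capacity here means the value of the mutual information game.*

*In both models the capacity is $(A(q)+o(1))/(2c^2\ln q)$ as $c\to\infty$, uniformly in $q$ and with no smoothness assumption on the attack. The factor $A(q)$ is nondecreasing. Its limit is the same in both models and lies between $2.32$ and $2.5$. For large $c$, the binary alphabet has strictly the highest capacity if any symbol may be written. If only erasures are added, the best alphabet has three or four symbols.*

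## 1 Introduction

### 1.1 Collusion attacks and alphabet size

A fingerprinting code gives each recipient of some content a word over a $q$-ary alphabet, hidden in the content one symbol per segment. A coalition of $c$ recipients compares its copies and makes a forgery. Under the Marking Assumption of Boneh and Shaw [5], a segment cannot be changed if all colluders hold the same symbol in it. There are three standard rules for the other, *detectable*, segments [11].

- In the *restricted digit model* the colluders output a symbol that one of them holds.
- In the *unreadable digit model* (U) they may also output an erasure.
- In the *general digit model* (G) they may output any symbol or an erasure. This is the Marking Assumption with nothing added.

The three rules give the same capacity for $q=2$. The benefit of a larger alphabet depends on which rule applies.

### 1.2 Related work: capacity for large coalitions

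The asymptotic binary capacity is $1/(2c^2\ln 2)$; see Amiri and Tardos [1] and Huang and Moulin [6]. For the restricted model and smooth attacks, Boesten and Škorić [3] obtained $(q-1)/(2c^2\ln q)$, which increases with $q$. They viewed an attack as a map between spheres, and we adopt this idea. Huang and Moulin [7] then found the asymptotically optimal strategies for the restricted model. Functional games for models in which received symbols can be mixed appear in [4, 7].

Less is known about U and G. Tardos [12] proved a lower bound on code length in model U for every alphabet. For reasonable error probabilities it shows that binary codes are optimal up to a constant factor. Single-letter bounds and saddle-point formulations that cover model G are given in [2, 6]. To our knowledge the size of the constant factor has not been determined, nor has any alphabet been shown to improve on the binary constant for large $c$.

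The method of [3] does not apply to these models. It needs every face of the simplex to be mapped into itself, whereas the Marking Assumption alone fixes only the vertices.

### 1.3 Contributions and outline

As in [3], we define capacity as the value of the mutual information game. We prove that, as $c\to\infty$, the factor $q-1$ is replaced by constants $A^G(q)\le A^U(q)$ that satisfy the following bounds.

| Model | $q=2$ | $q=3$ | $q\to\infty$ |
|---|---|---|---|
| restricted [3] | 1 | 2 | $\infty$ |
| U | 1 | at least 1.82 | between 2.32 and 2.5 |
| G | 1 | between 1.16 and 1.48 | the same limit as U |

The convergence is uniform in $q$, so the upper bound also covers alphabets that grow with $c$. It comes from a simple attack: a symbol held by a fraction $x$ of the coalition is output with probability about $x^{5/2}$, and the remaining probability goes to an erasure. The lower bound $2.32$ uses Poisson–Dirichlet biases.

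After division by $\ln q$, the conclusion of [3] is reversed in model G: for large $c$, every non-binary alphabet has a lower capacity than the binary one.

Section 2 defines the game. Section 3 passes to the limit $c\to\infty$. Section 4 bounds the limiting game and states the main result, which is discussed in Section 5.

## 2 Preliminaries

### 2.1 Notation

The alphabet is $\mathcal Q=\{1,\dots,q\}$ with $q\ge2$, and $0$ denotes an erasure. The indices $\alpha,\beta$ run over $\mathcal Q$, and $y$ runs over $\mathcal Q\cup\{0\}$. The standard unit vectors are $\mathbf e_\alpha$. Information is measured in nats. For a random variable $W\ge0$ we put $\mathrm{Ent}(W)=\mathbb E[W\ln W]-\mathbb EW\ln\mathbb EW$.

Through $p_\alpha=u_\alpha^2$ we identify the probability simplex with the spherical orthant $\mathbb S=\{\mathbf u\ge0:\|\mathbf u\|=1\}$. We write $\partial_\alpha=\partial/\partial p_\alpha$ and
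$$\langle f,h\rangle=\sum_\alpha p_\alpha\,\partial_\alpha f\,\partial_\alpha h-\Big(\sum_\alpha p_\alpha\partial_\alpha f\Big)\Big(\sum_\alpha p_\alpha\partial_\alpha h\Big).$$
The gradient along the sphere then satisfies $\|\nabla f\|^2=4\langle f,f\rangle$.

### 2.2 The collusion channel and its capacity

In each segment a bias vector $\mathbf p$ is drawn from a distribution $F$. The colluders receive independent symbols $X_1,\dots,X_c$ with law $\mathbf p$, and $\Sigma_\alpha$ counts those equal to $\alpha$. An attack is a channel $\theta_{y|\boldsymbol\sigma}=\Pr[Y=y\mid\boldsymbol\Sigma=\boldsymbol\sigma]$.

Model G requires $\theta_{\alpha|\boldsymbol\sigma}=1$ when $\sigma_\alpha=c$. Model U also requires $\theta_{\alpha|\boldsymbol\sigma}=0$ when $\sigma_\alpha=0$. The payoff is
$$I_\theta(\mathbf p)=I(Y;\boldsymbol\Sigma\mid\mathbf P=\mathbf p)=\sum_y\mathrm{Ent}(\theta_{y|\boldsymbol\Sigma}).$$
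For $M\in\{G,U\}$, the capacity in $q$-ary symbols is
$$C_c^M(q)=\frac1{c\ln q}\max_F\min_\theta\mathbb E_F\,I_\theta(\mathbf P).$$
The payoff is continuous, convex in $\theta$ and linear in $F$. As in [3, 6], the minimax theorem [10] gives
$$C_c^M(q)=\frac{A_c^M(q)}{2c^2\ln q},\qquad A_c^M(q)=2c\,\min_\theta\max_{\mathbf p}I_\theta(\mathbf p).\tag{1}$$

Clearly $A_c^G\le A_c^U$. Both are nondecreasing in $q$, because an attack can be restricted to a subalphabet, with all other outputs turned into erasures. Forbidding erasures in model G would not change its value, since an erasure can be replaced by a fixed symbol.

### 2.3 Useful lemmas

Let $\boldsymbol\gamma$ be a locally Lipschitz vector-valued map on a sphere or a Euclidean space, or on an open subset of one. We say that it has *energy at most $A$* if $\sum_y\|\nabla\gamma_y\|^2\le A$ almost everywhere. To *merge* some components of a vector means to replace them by their Euclidean norm. Merging is 1-Lipschitz.

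**Lemma 1.** *An energy bound $A$ is preserved by locally uniform limits and, on Euclidean domains, by mollification. Composition on either side with an $L$-Lipschitz map gives energy at most $L^2A$.*

*Proof.* The constraint on the derivative is closed and convex, so it survives averaging and weak limits. For an outer Lipschitz map, compare directional derivatives. For an inner one and smooth $\boldsymbol\gamma$, use the matrix inequality $\|JK\|_{\rm HS}\le\|J\|_{\rm HS}\|K\|_{\rm op}$. The case of general $\boldsymbol\gamma$ follows by mollification, after extending it constantly along rays if its domain is spherical. ∎

**Lemma 2 (size-biased picks).** *Let $b>0$, and let $\mathbf P$ have one of the following laws:*

1. *the Dirichlet law on $q$ symbols with all parameters equal to $-a$, where $a=-b/(q-1)$;*
2. *the Poisson–Dirichlet law $\mathrm{PD}(a,b-a)$ on countably many symbols, where $0<a<1$.*

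*Pick the index $\alpha$ with probability $P_\alpha$. The chosen entry has law $\mathrm{Beta}(1-a,b)$. It is independent of the vector $\mathbf R$ of the other entries, sorted and rescaled to sum to one.*

Case 1 is a standard property of the Dirichlet law. Case 2 is the first step of the stick-breaking description in [9].

## 3 Analysis of the asymptotic game

### 3.1 The continuum game

A *G-strategy* is a Lipschitz map $\boldsymbol\gamma=(\gamma_y)$ from $\mathbb S$ to the nonnegative unit vectors, with $\gamma_\alpha(\mathbf e_\alpha)=1$ for all $\alpha$. It is a *U-strategy* if, in addition, $u_\alpha=0$ implies $\gamma_\alpha(\mathbf u)=0$. The number $\gamma_y^2$ represents the probability of output $y$. Put
$$T=\sum_y\|\nabla\gamma_y\|^2,\qquad A^M(q)=\inf_{M\text{-strategies}}\ \operatorname*{ess\,sup}_{\mathbb S}T.$$
Both models have $A^M(2)=1$. The identity has $T=1$, and every strategy maps an arc of length $\pi/2$ to a path at least that long.

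We call a strategy *regular* if:

- it commutes with permutations of the alphabet;
- it is constant near each vertex;
- it is $C^1$ as a function of $\mathbf p$ on the closed simplex;
- the derivative of $\gamma_y$ with respect to $\mathbf p$ vanishes wherever $\gamma_y$ does.

Merging components preserves the last two properties.

**Lemma 3.** *For every $\eta>0$ there is a regular $M$-strategy with $T\le A^M(q)+\eta$.*

*Proof.* Start from a strategy of energy at most $A$, and replace $\gamma_y(\mathbf u)^2$ by $\frac1{q!}\sum_\pi\gamma_{\pi y}(\pi\mathbf u)^2$. This stacks $q!$ maps, each scaled by $1/\sqrt{q!}$, and merges components. So it gives a symmetric strategy of energy at most $A$.

Extend this strategy to $\mathbb R^q\setminus\{0\}$, evenly in each coordinate and constantly along rays. For small $\delta>0$, precompose it with the 1-Lipschitz map $u_\alpha\mapsto\max(|u_\alpha|-\delta,0)$. Then mollify with a radial kernel of radius $\delta/2$. Near the unit sphere the result is smooth and nonnegative, with norm $1-O(\delta)$. Divide it by its norm. By Lemma 1 the energy on the sphere is at most $(1+O(\delta))A$.

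The new map is a symmetric $M$-strategy and is constant near the vertices. It does not depend on $u_\alpha$ while $|u_\alpha|<\delta/2$. Substituting $u_\alpha=\sqrt{\max(p_\alpha,0)}$ therefore gives smooth nonnegative functions on an open neighbourhood of the simplex. The derivative of such a function vanishes at its zeros. ∎

### 3.2 The limit for a fixed alphabet

**Lemma 4.** *For a regular strategy, the attack $\theta_{y|\boldsymbol\sigma}=\gamma_y^2(\mathbf p=\boldsymbol\sigma/c)$ satisfies $\limsup_{c\to\infty}\max_{\mathbf p}2c\,I_\theta(\mathbf p)\le\max T$.*

The proof is in Appendix A. The opposite bound holds for all attacks, smooth or not.

**Lemma 5.** $\liminf_{c\to\infty}A_c^M(q)\ge A^M(q)$.

*Proof.* Take optimal attacks along a subsequence on which $A_c=A_c^M(q)$ tends to its lower limit $A$, which we may assume finite. Let
$$\tau_y(\mathbf p)=\Pr[Y=y],\qquad\tau_y^\alpha(\mathbf p)=\Pr[Y=y\mid X_1=\alpha].$$
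As a homogeneous polynomial of degree $c$, the function $\tau_y$ satisfies $\partial_\alpha\tau_y=c\tau_y^\alpha$. Hence $\langle\tau_y,\tau_y\rangle=c^2\sum_\alpha p_\alpha(\tau_y^\alpha-\tau_y)^2$.

Independence of the $X_i$ gives $I_\theta(\mathbf p)\ge c\,I(Y;X_1)$. With the inequality $s\ln(s/t)-s+t\ge(s-t)^2/(2\max(s,t))$, this yields
$$c^2\sum_{y,\alpha}p_\alpha\frac{(\tau_y^\alpha-\tau_y)^2}{\max(\tau_y^\alpha,\tau_y)}\le A_c,\tag{2}$$
where $0/0=0$. The denominators are at most 1, so $\boldsymbol\tau$ has energy at most $4A_c$. By Arzelà–Ascoli, a further subsequence converges uniformly on $\mathbb S$ to a map $\mathbf g$.

Inequality (2) also gives $|\tau_y^\alpha-\tau_y|\le c^{-1}\sqrt{A_c/p_\alpha}$. Fix $\varepsilon>0$ and a compact subset of the interior of $\mathbb S$. For large $c$ the denominators in (2) are at most $\tau_y+\varepsilon$ on this subset. So the map $(\sqrt{\tau_y+\varepsilon})_y$ has energy at most $A_c$ there.

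Let $c\to\infty$ and then $\varepsilon\to0$. By Lemma 1 the map $\gamma_y=\sqrt{g_y}$ has energy at most $A$ in the interior. Being continuous on $\mathbb S$, it is Lipschitz. It inherits the boundary conditions of model $M$ from $\boldsymbol\tau$. ∎

### 3.3 Alphabets of unbounded size

Put $A_\infty=\sup_qA^G(q)$. This is finite by Theorem 2 below, whose proof uses only the definitions. We now construct one rule that works in model U for all alphabets.

**Lemma 6.** *For every $A>A_\infty$ there are $\delta>0$ and a symmetric rule $\boldsymbol\gamma^*$, defined for probability vectors on all finite or countable alphabets, such that:*

1. *$\boldsymbol\gamma^*(\mathbf p)$ is determined by the entries $p_\alpha>\delta$, and $\gamma^*_\alpha(\mathbf p)=0$ if $p_\alpha\le\delta$;*
2. *on each finite alphabet, $\boldsymbol\gamma^*$ is a regular U-strategy with $T\le A$.*

*Proof.* Choose $\eta>0$ with $(1+\eta)^2(A_\infty+\eta)\le A$. Since $\int_0 dx/x$ diverges, for small $\delta$ there is a smooth $\omega:\mathbb R\to[0,\pi/2]$ such that
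$$\omega(x)=\pi/2\ \text{ for }x\le\delta,\qquad\omega(x)=0\ \text{ for }x\ge\tfrac12,\qquad(2x\omega'(x))^2\le\eta.$$
The *splitting map* $z\mapsto(z\cos\omega(z^2),\,z\sin\omega(z^2))$ is then $\sqrt{1+\eta}$-Lipschitz. By Lemma 3, fix a regular G-strategy $\boldsymbol\gamma$ on at least $2/\delta+1$ symbols with $T\le A_\infty+\eta$. We call these symbols *slots*.

Given $\mathbf p$, choose a set $H$ of at most $1/\delta$ symbols that contains every $\alpha$ with $p_\alpha>\delta$. Give each $\alpha\in H$ a slot of mass $p_\alpha\cos^2\omega(p_\alpha)$, and put all remaining mass in one further slot. Apply $\boldsymbol\gamma$ to this vector, and let $z_\alpha$ be the resulting component in the slot of $\alpha$. Define
$$\gamma_\alpha^*=z_\alpha\cos\omega(z_\alpha^2)\quad(\alpha\in H),\qquad\gamma_\alpha^*=0\quad(\alpha\notin H),$$
and let $\gamma_0^*\ge0$ complete the unit vector.

If $\alpha\in H$ and $p_\alpha\le\delta$, its slot is one of at least $1/\delta$ slots of mass zero. Symmetry gives $z_\alpha^2\le\delta$, so $\gamma^*_\alpha=0$. Thus the choice of $H$ is immaterial, and property 1 holds.

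Near a given $\mathbf p$ we may keep $H=\{\alpha:p_\alpha\ge\delta\}$ fixed. In spherical coordinates, the steps before and after $\boldsymbol\gamma$ each consist of splitting and merging. Lemma 1 gives $T\le(1+\eta)^2(A_\infty+\eta)$. Regularity is inherited from $\boldsymbol\gamma$, because $\omega'$ vanishes wherever $\cos\omega$ or $\sin\omega$ does. ∎

On a countable alphabet, $\boldsymbol\gamma^*$ is locally a $C^1$ function of at most $1/\delta$ coordinates, with uniformly bounded derivatives. It is constant on a neighbourhood of fixed size around each vertex. The bound $T=4\sum_y\langle\gamma_y^*,\gamma_y^*\rangle\le A$ still holds, because pooling a tail of mass less than $\delta$ into one symbol does not change $T$.

**Theorem 1.** *For $M\in\{G,U\}$,*
$$\lim_{c\to\infty}\ \sup_{q\ge2}\big|A_c^M(q)-A^M(q)\big|=0.$$
*Both $A^G(q)$ and $A^U(q)$ are nondecreasing and tend to $A_\infty$.*

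*Proof.* Lemmas 3–5 give convergence for each $q$, and hence monotonicity. Lemma 6 gives $A^G(q)\le A^U(q)\le A_\infty$. We claim that
$$\limsup_{c\to\infty}\ \sup_qA_c^U(q)\le A_\infty.\tag{3}$$
This implies uniformity. Indeed, for all $q\ge q_0$ both $A_c^M(q)$ and $A^M(q)$ then lie between $A^G(q_0)-o(1)$ and $A_\infty+o(1)$, and $q_0$ is arbitrary.

To prove (3), take $A>A_\infty$ and use the attack $\theta_{y|\boldsymbol\sigma}=\gamma_y^*(\boldsymbol\sigma/c)^2$. Fix $q$ and $\mathbf p$, and call $\alpha$ *light* if $p_\alpha\le\delta/8$. Pool the light symbols into groups of mass at most $\delta/4$, all but at most one of mass above $\delta/8$. This produces a bias $\mathbf p'$ on at most $8/\delta+1$ symbols. Let $\theta'$ be the attack given by the same rule on that alphabet. By Lemma 4, $2c\,I_{\theta'}(\mathbf p')\le A+o(1)$, uniformly in $q$ and $\mathbf p$.

We compare the two attacks using the Chernoff bound $\Pr[\mathrm{Bin}(c,x)>\delta c]\le(ex/\delta)^{\delta c}$.

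First let $y$ be the erasure or a symbol that is not light. Then $\theta_{y|\boldsymbol\Sigma}=\theta'_{y|\boldsymbol\Sigma'}$ unless some group is received more than $\delta c$ times. This event has probability at most $(8/\delta+1)(e/4)^{\delta c}$. Since $x\ln x$ is Hölder continuous on $[0,1]$, the corresponding Ent terms differ by an exponentially small amount. There are at most $8/\delta+1$ such terms.

For light $\alpha$, let $\tau_\alpha=\mathbb E\theta_{\alpha|\boldsymbol\Sigma}\le(ep_\alpha/\delta)^{\delta c}$. Then $\mathrm{Ent}(\theta_{\alpha|\boldsymbol\Sigma})\le-\tau_\alpha\ln\tau_\alpha\le\sqrt{\tau_\alpha}$. For $c\ge2/\delta$ these terms sum to at most $(e/\delta)(e/8)^{\delta c/2-1}$.

None of the error bounds depends on $q$ or $\mathbf p$, so (3) follows. ∎

## 4 Bounds on the value of the game

### 4.1 Two attacks

**Theorem 2.** *For every $q$,*
$$A^U(q)\le\frac52,\qquad A^G(q)\le\Big(\frac4\pi\arccos\frac1{\sqrt q}\Big)^2.$$

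*Proof.* Write $S_k=\sum_\alpha u_\alpha^k$. For the first bound take
$$\gamma_\alpha^2=p_\alpha^{5/2},\qquad\gamma_0^2=1-S_5.$$
This map is continuous on $\mathbb S$, smooth in the interior, and satisfies the boundary conditions of model U. A bound on $T$ in the interior therefore also makes it Lipschitz. From $T=\sum_y\langle\gamma_y^2,\gamma_y^2\rangle/\gamma_y^2$ we get
$$\frac4{25}T=S_3-S_5+\frac{S_8-S_5^2}{1-S_5}.$$
So $T\le5/2$ is equivalent to
$$\Delta:=\tfrac25(1-S_5)-(S_3-S_5)+(S_3S_5-S_8)\ge0.$$

Since $1-u_\alpha^2=\sum_{\beta\ne\alpha}p_\beta$, each bracket is a sum over ordered pairs of distinct symbols:
$$1-S_5=\sum_{\alpha\ne\beta}p_\alpha p_\beta\Big(1+\frac{u_\alpha^2}{1+u_\alpha}\Big),$$
$$S_3-S_5=\sum_{\alpha\ne\beta}p_\alpha p_\beta\,u_\alpha,\qquad S_3S_5-S_8=\sum_{\alpha\ne\beta}p_\alpha p_\beta\,u_\alpha u_\beta^3.$$
Using $1+u_\alpha\le2$, we obtain
$$\Delta\ge\sum_{\alpha<\beta}p_\alpha p_\beta\,D(u_\alpha+u_\beta,\ u_\alpha^2+u_\beta^2),\qquad D(s,t)=\frac45+\frac t5-s+\frac{t(s^2-t)}2.$$
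The arguments satisfy $s^2/2\le t\le1$, and $D$ is concave in $t$. At the two endpoints,
$$D(s,1)=\frac{(s-1)^2}2,\qquad D\Big(s,\frac{s^2}2\Big)=\frac18\Big(s^2-\frac43\Big)^2+\frac{13}{30}\Big(s-\frac{15}{13}\Big)^2+\frac1{1170}.$$
Both are nonnegative, so $\Delta\ge0$.

For the second bound let $\mathbf m=q^{-1/2}\sum_\alpha\mathbf e_\alpha$. The open caps of angular radius $\pi/4$ around the vertices are disjoint. Set $\boldsymbol\gamma=\mathbf m$ outside them. At angle $\rho<\pi/4$ from $\mathbf e_\alpha$, let $\boldsymbol\gamma$ be the point a fraction $4\rho/\pi$ of the way along the arc from $\mathbf e_\alpha$ to $\mathbf m$. This arc has length $\arccos q^{-1/2}$, and $\|\nabla\rho\|=1$. ∎

### 4.2 Bias distributions

We bound $\max T$ from below by the average of $T$ under a law from Lemma 2. Dirichlet biases were introduced to fingerprinting in [11]. Our tool is the classical Picone inequality: for $f>0$,
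$$\langle h,h\rangle-\langle f,h^2/f\rangle=f^2\langle h/f,h/f\rangle\ge0.\tag{4}$$
The operator $\mathcal L$ below is familiar from Wright–Fisher diffusions and their two-parameter extension [8].

**Theorem 3.** *Let $0<b<1$, $-1<a<1-b$ and $a\ne0$. Suppose that*
$$\frac1a\left[(a+b)\frac{\Gamma(1-a)\Gamma(1-b)}{\Gamma(1-a-b)}-b\right]>0.\tag{5}$$
*If $a=-b/(q-1)$, then $A^U(q)\ge4(1+a)b$. If $a>0$, then $A_\infty\ge4(1+a)b$.*

*Proof.* In the first case let $\boldsymbol\gamma$ be any regular U-strategy. In the second let it be any rule constructed in Lemma 6. Let $\mathbf P$ have the corresponding law from Lemma 2, and put $\mu=(1+a)b$. By Lemmas 3 and 6 it suffices to prove $\mathbb E\,T(\mathbf P)\ge4\mu$.

Put $w(x)=x^{-a}(1-x)^b$ and $\mathbf p_x=(x,(1-x)\mathbf R)$. For a family of functions $\phi_\alpha$ that commutes with relabelling, Lemma 2 gives
$$\mathbb E\sum_\alpha\phi_\alpha(\mathbf P)=\frac1{B(1-a,b)}\,\mathbb E\int_0^1\phi_1(\mathbf p_x)\frac{w(x)\,dx}{x(1-x)},\tag{6}$$
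provided the left side converges absolutely. Here $B$ is the beta function. At the point $\mathbf p_x$, the chain rule gives
$$\langle p_1,h\rangle=x(1-x)\frac d{dx}h(\mathbf p_x),\qquad\langle p_1,p_1\rangle=x(1-x).\tag{7}$$

*Step 1: the symbols.* Let $h(x)=\gamma_1(\mathbf p_x)$. This function is $C^1$ with $h(0)=0$. By (7) and Cauchy–Schwarz, $\langle\gamma_1,\gamma_1\rangle\ge x(1-x)h'^2$. The one-dimensional form of (4), with $f=x^{1+a}$, gives
$$\int_0^1wh'^2\,dx\ \ge\ (1+a)\int_0^1(1-x)^b\Big(\frac{h^2}{x^{1+a}}\Big)'dx\ =\ \mu\int_0^1h^2\frac{w\,dx}{x(1-x)}.$$
The boundary terms vanish because $h=O(x)$, $a<1$ and $b>0$. By (6),
$$\mathbb E\sum_\alpha\langle\gamma_\alpha,\gamma_\alpha\rangle\ge\mu\,\mathbb E\sum_\alpha\gamma_\alpha^2.\tag{8}$$

*Step 2: a positive comparison function.* With $(b)_n=b(b+1)\cdots(b+n-1)$, define
$$\mathcal L\psi=\frac{x(1-x)}w(w\psi')',\qquad\psi(x)=\sum_{n\ge2}\frac{(b)_n\,x^n}{n!\,(n-1-a)},\qquad f(\mathbf p)=\frac{1+b}{1+a}-\sum_\alpha\psi(p_\alpha).$$
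Direct calculation gives
$$(\mathcal L+\mu)x^n=(n-1-a)\big(nx^{n-1}-(n+b)x^n\big).$$
For $x<1$, the series for $(\mathcal L+\mu)\psi$ therefore telescopes to $b(b+1)x$. Away from the vertices this gives
$$\sum_\alpha(\mathcal L\psi)(p_\alpha)=\mu f(\mathbf p).\tag{9}$$

The coefficients of $\psi$ are positive, so $\sum_\alpha\psi(p_\alpha)\le\psi(1)$. To evaluate $\psi(1)$ we use
$$\sum_{n\ge0}\frac{(b)_n}{n!\,(n+z)}=\frac{\Gamma(z)\Gamma(1-b)}{\Gamma(z+1-b)}.$$
This is the beta integral when $\operatorname{Re}z>0$, and it extends to $z=-1-a$ by analytic continuation. Removing the terms $n=0,1$ gives
$$f\ \ge\ \frac{1+b}{1+a}-\psi(1)=\frac1{a(1+a)}\left[(a+b)\frac{\Gamma(1-a)\Gamma(1-b)}{\Gamma(1-a-b)}-b\right].$$
The right side is positive by (5).

*Step 3: the erasure.* Let $v=\gamma_0^2/f$. This function is symmetric and vanishes near the vertices, which are the only places where some $\psi'(p_\alpha)$ is unbounded. Hence $v$ and its partial derivatives are uniformly bounded, and the sums below converge absolutely. By (4),
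$$\mathbb E\langle\gamma_0,\gamma_0\rangle\ge\mathbb E\langle f,v\rangle=-\mathbb E\sum_\alpha\psi'(P_\alpha)\langle p_\alpha,v\rangle.$$
By (6) and (7), the right side equals
$$-\frac1{B(1-a,b)}\,\mathbb E\int_0^1w\psi'\,\frac d{dx}v(\mathbf p_x)\,dx.$$
Integrate by parts. There are no boundary terms, since $w\psi'=O(x^{1-a})$ at $0$ and $v(\mathbf p_x)=0$ near $x=1$. Using (6) again, and then (9), we obtain
$$\mathbb E\langle\gamma_0,\gamma_0\rangle\ge\mathbb E\Big[v\sum_\alpha(\mathcal L\psi)(P_\alpha)\Big]=\mu\,\mathbb E\gamma_0^2.$$
Adding (8) and using $\sum_y\gamma_y^2=1$ gives $\mathbb ET\ge4\mu$. ∎

**Corollary 1.** $A_\infty\ge2.32$ and $A^U(3)\ge1.82$.

*Proof.* We use five-place values of the gamma function. For $(a,b)=(0.16,\,0.5)$,
$$0.66\,\frac{\Gamma(0.84)\Gamma(0.5)}{\Gamma(0.34)}\approx0.66\cdot\frac{1.12216\cdot1.77245}{2.62416}\approx0.5002>0.5.$$
For $(a,b)=(-0.35,\,0.7)$,
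$$0.35\,\frac{\Gamma(1.35)\Gamma(0.3)}{\Gamma(0.65)}\approx0.35\cdot\frac{0.89115\cdot2.99157}{1.38480}\approx0.6738<0.7.$$
Both results are accurate to within $10^{-4}$, so (5) holds in both cases. ∎

The same method shows that a third symbol already raises the constant in model G.

**Theorem 4.** $A^G(3)\ge1.16$.

*Proof.* Let $\mathbf P$ be Dirichlet with all three parameters $1/4$. Take $w$ and $\mathcal L$ as above, with $(a,b)=(-\frac14,\frac12)$. The hypergeometric function $\chi(x)={}_2F_1(-0.68,\,0.43;\,\frac14;\,x)$ satisfies $\mathcal L\chi=-0.2924\,\chi$. Its nonconstant coefficients are negative, and Gauss's formula gives
$$\chi(1)=\frac{\Gamma(1/4)\Gamma(1/2)}{\Gamma(0.93)\Gamma(-0.18)}\approx-0.968>-1.$$

Each component $\gamma_y$ of a regular G-strategy vanishes near two vertices, say $\mathbf e_\alpha$ and $\mathbf e_\beta$. Put $f=\chi(p_\alpha)+\chi(p_\beta)\ge1+\chi(1)>0$ and $v=\gamma_y^2/f$.

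The coordinate $P_\alpha$ has density proportional to $w(x)/(x(1-x))$ and is independent of the ratio of the other two. Since $w(0)=0$, integration by parts as in Step 3 gives $\mathbb E\langle\chi(p_\alpha),v\rangle=-\mathbb E[v\,(\mathcal L\chi)(P_\alpha)]$. The same holds for $\beta$. By (4),
$$\mathbb E\langle\gamma_y,\gamma_y\rangle\ge0.2924\,\mathbb E\gamma_y^2.$$
Summing over $y$ gives $\mathbb ET\ge1.1696$, and Lemma 3 completes the proof. ∎

### 4.3 The capacity

**Theorem 5.** *For $M\in\{G,U\}$, as $c\to\infty$ and uniformly in $q$,*
$$C_c^M(q)=\frac{A^M(q)+o(1)}{2c^2\ln q}.$$
*The constants $A^M(q)$ are nondecreasing in $q$, with a common limit satisfying*
$$2.32\le A_\infty\le2.5.$$
*Moreover, there is a $c_0$ such that for all $c\ge c_0$:*

1. *$C_c^G(q)\le0.94\,C_c^G(2)$ for every $q\ge3$. Thus the binary alphabet is the unique maximizer in model G.*
2. *$C_c^U(3)\ge1.14\,C_c^U(2)$, while $C_c^U(q)\le1.08\,C_c^U(2)$ for every $q\ge5$. Thus the maximum in model U is attained at $q=3$ or $q=4$.*

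*Proof.* The two displays follow from (1), Theorems 1 and 2, and Corollary 1. Since $A^M(2)=1$, the ratio $C_c^M(q)/C_c^M(2)$ tends to $A^M(q)/\log_2q$, uniformly in $q$.

For $q=3,4,5,6$, Theorem 2 bounds $A^G(q)$ by $1.48$, $1.78$, $1.99$ and $2.15$ respectively. For $q\ge7$ we use $A^G(q)\le2.5$. In every case $A^G(q)/\log_2q<0.935$, which gives statement 1. Statement 2 follows from $1.82/\log_23>1.148$ and $2.5/\log_25<1.077$. ∎

*Remark.* The proof of Lemma 5 uses only $I(Y;X_1)$. For each fixed $q$, the simple-decoder game of [6] therefore has the same asymptotic value in both models.

## 5 Discussion

At rate $C_c^M(q)$, a code for $n$ users has about $2c^2\ln n/A^M(q)$ segments. In the restricted model the factor $q-1$ makes the coefficient of $c^2\ln n$ arbitrarily small. Once erasures are allowed, the infimum of this coefficient over all alphabets lies between $0.8$ and $0.863$, compared with $2$ for binary codes.

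Which alphabet is preferable depends on what a symbol costs. If a segment holds one symbol whatever the value of $q$, large alphabets save more than half of the segments, even in model G. If a symbol takes the space of $\log_2q$ bits, the relevant quantity is the capacity. For large $c$, the best alphabet then has at most four symbols in both models.

We have not found the exact value of $A_\infty$; our bounds differ by less than 8%. We also leave open whether $q=3$ or $q=4$ is best in model U. A U-strategy on four symbols with $T\le2.29$ would decide this in favour of $q=3$. Finally, our limit arguments give no explicit value for $c_0$.

## References

[1] E. Amiri and G. Tardos. High rate fingerprinting codes and the fingerprinting capacity. In *SODA 2009*, pages 336–345.

[2] N.P. Anthapadmanabhan, A. Barg and I. Dumer. On the fingerprinting capacity under the marking assumption. *IEEE Trans. Inf. Theory*, 54(6):2678–2689, 2008.

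[3] D. Boesten and B. Škorić. Asymptotic fingerprinting capacity for non-binary alphabets. arXiv:1102.0445, 2011.

[4] D. Boesten and B. Škorić. Asymptotic fingerprinting capacity in the Combined Digit Model. Cryptology ePrint Archive 2012/184.

[5] D. Boneh and J. Shaw. Collusion-secure fingerprinting for digital data. *IEEE Trans. Inf. Theory*, 44(5):1897–1905, 1998.

[6] Y.-W. Huang and P. Moulin. On the saddle-point solution and the large-coalition asymptotics of fingerprinting games. arXiv:1011.1261.

[7] Y.-W. Huang and P. Moulin. On the fingerprinting capacity games for arbitrary alphabets and their asymptotics. *IEEE Trans. Inf. Forensics and Security*, 9(9), 2014.

[8] L. Petrov. Two-parameter family of infinite-dimensional diffusions on the Kingman simplex. *Funct. Anal. Appl.*, 43(4), 2009.

[9] J. Pitman and M. Yor. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.*, 25(2):855–900, 1997.

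[10] M. Sion. On general minimax theorems. *Pacific J. Math.*, 8(1):171–176, 1958.

[11] B. Škorić, S. Katzenbeisser and M.U. Celik. Symmetric Tardos fingerprinting codes for arbitrary alphabet sizes. *Designs, Codes and Cryptography*, 46(2):137–166, 2008.

[12] G. Tardos. Optimal probabilistic fingerprint codes. *J. ACM*, 55(2), 2008.

## Appendix A: Uniform expansion of the mutual information

We prove Lemma 4. The function $\phi(s)=2(1+s)^2\ln(1+s)-2s-s^2$ satisfies $\phi(0)=\phi'(0)=0$ and $\phi''(s)=4+4\ln(1+s)\le4+4s$. Hence $\phi(s)\le2s^2+\frac23s^3$ for $s\ge-1$. For $Z\ge0$ and any $t>0$ it follows that
$$\mathrm{Ent}(Z^2)\le\mathbb E\Big[Z^2\ln\frac{Z^2}{t^2}-Z^2+t^2\Big]\le2\,\mathbb E(Z-t)^2+\frac2{3t}\,\mathbb E|Z-t|^3.\tag{10}$$
The first inequality holds because the middle expression is minimized at $t^2=\mathbb EZ^2$.

Fix $y$, and put $Z=\gamma_y(\boldsymbol\Sigma/c)$ and $\mathbf d=\boldsymbol\Sigma/c-\mathbf p$. Let $\gamma_y'$ denote the derivative along the simplex. It is uniformly continuous, and $\mathbb E\|\mathbf d\|^6=O(c^{-3})$ uniformly in $\mathbf p$. Therefore, uniformly in $\mathbf p$,
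$$Z=\gamma_y(\mathbf p)+\gamma_y'(\mathbf p)\,\mathbf d+r,\qquad(\mathbb E|r|^3)^{1/3}=o(c^{-1/2}).$$
The multinomial covariance gives $\mathbb E(\gamma_y'(\mathbf p)\,\mathbf d)^2=\langle\gamma_y,\gamma_y\rangle/c$.

Fix $\eta>0$. By regularity and compactness there is an $\varepsilon>0$ such that $\gamma_y(\mathbf p)<\varepsilon$ implies $\|\gamma_y'(\mathbf p)\|<\eta$. There are two cases.

- If $\gamma_y(\mathbf p)\ge\varepsilon$, take $t=\gamma_y(\mathbf p)$ in (10). This gives $2c\,\mathrm{Ent}(Z^2)\le4\langle\gamma_y,\gamma_y\rangle+o(1)$.
- Otherwise take $t=\gamma_y(\mathbf p)+\eta/\sqrt c$. For large $c$ we have $(\mathbb E|Z-t|^3)^{1/3}=O(\eta/\sqrt c)$, so (10) gives $2c\,\mathrm{Ent}(Z^2)=O(\eta^2)$. The implied constant depends only on $q$.

Summing over $y$ gives $2c\,I_\theta(\mathbf p)\le\max T+O(\eta^2)+o(1)$, uniformly in $\mathbf p$. Letting $c\to\infty$ and then $\eta\to0$ proves the lemma. ∎
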